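# The complexity of the maximum k-club problem when k grows with the number of vertices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large $k$ must be, relative to the number $n$ of vertices, for the maximum $k$-club problem (MkCP) to become easy, and we show that the threshold lies at $k=n/2$. We give an exact algorithm running in time $2^{\max\{0,n-2k\}}n^{O(1)}$, which is polynomial for $k\ge n/2-O(\log n)$. For every $\varepsilon>0$, the problem is NP-hard when $k$ is any efficiently computable function of $n$ with $2\le k\le n/2-n^{\varepsilon}$. We also prove that the stable set bound of Bourjolly, Laporte and Pesant is tight whenever $n\le\lfloor 3k/2\rfloor+2$, and that it can fail to be tight with two more vertices.

## 1. Introduction

This article studies how the difficulty of the MkCP depends on $k$. Let $G=(V,E)$ be a connected undirected graph with $n$ vertices, and let $k\ge2$. For $U\subseteq V$, write $d_U(u,v)$ for the length of a shortest chain from $u$ to $v$ in the induced subgraph $G[U]$. A set $S$ is a *$k$-club* if $d_S(u,v)\le k$ for all $u,v\in S$, and the MkCP asks for a largest one.

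If only $d_V(u,v)\le k$ is required, then $S$ is a *$k$-clique* [1,11]. The $k$-cliques are the stable sets of the graph that joins two vertices when their distance exceeds $k$. The size of a largest such set is the upper bound used in the branch-and-bound algorithm of Bourjolly, Laporte and Pesant [5].

These authors proved that the MkCP is NP-hard. They also reported that their computing times did not seem to grow from $k=2$ to $k=4$. Their reduction spends $k-1$ vertices on each edge of a clique instance, so it reaches $k=n^{1-\varepsilon}$ but not values of $k$ proportional to $n$. Since the problem is trivial for $k=n-1$, one may ask where the hardness stops.

To our knowledge, this question has not been considered. Later hardness results, such as those in [4,8], concern fixed $k$ and restricted graphs. Chang et al. [6] solve the MkCP in time $1.62^n n^{O(1)}$ (see [7] for recent work on $k=2$). Schäfer et al. [12] decide in time $2^{n-\ell}n^{O(1)}$ whether there is a $k$-club with at least $\ell$ vertices. A connected set of $k+1$ vertices is a $k$-club, so their method solves the MkCP in time $2^{n-k}n^{O(1)}$, which is polynomial for $k\ge n-O(\log n)$.

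We close the gap between $n^{1-\varepsilon}$ and $n-O(\log n)$, up to lower order terms. In particular, for $k=\lfloor\alpha n\rfloor$ with fixed $\alpha>0$, the MkCP is polynomial if $\alpha\ge1/2$. If $\alpha<1/2$, it has no polynomial time approximation scheme unless P = NP.

Section 2 contains the hardness results. Section 3 presents the algorithm, and Section 4 bounds its search tree. Section 5 deals with the stable set bound.

## 2. Complexity analysis

We reduce from the vertex cover problem. Let $F$ be a graph on $\{1,\dots,m\}$, and let $\tau$ be the size of its smallest vertex cover. We use one construction for large $k$ and another for small $k$.

Suppose first that $k\ge6m+12$ and $n\ge2k+4m^2+6m$. Almost all of the $2k$ vertices go into a single cycle, and $F$ is encoded near two opposite points of it.

Put $R=k-m-2$ and start with a cycle $y_0,\dots,y_{2R-1}$. Each vertex receives coordinates $(\theta,h)$, with $\theta$ taken modulo $2R$ and $y_\theta=(\theta,0)$. Distinct vertices may have equal coordinates. A *mast* of height $h$ at $\theta$ is a chain from $y_\theta$ through new vertices $(\theta,1),\dots,(\theta,h)$. For each vertex $i$ of $F$, add:

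- masts of height $i$ at $2i$ and at $2m+4$, the top of the first being called $a_i$;
- a *beam* joining these two tops through new vertices $(\theta,i)$, $2i<\theta<2m+4$;
- a mast of height $i$ at $2i+1$, with its top adjacent to the vertex $(2i+1,i)$ of this beam;
- a *column* of new vertices rising from the vertex $(2m+3,i)$ of this beam to $t_i=(2m+3,m+1)$;
- a mast of height $m+2-i$ at $R+2i$, with two leaves $z_i,z_i'=(R+2i,m+3-i)$ attached to its top.

For each edge $e=(i,j)$ of $F$, add a vertex $v_e=(2m+3,m+2)$ adjacent to $t_i$ and $t_j$. At most $2k+4m^2+5m$ vertices have now been used. Bring the total to $n$ with a set $B$ of leaves $(R+2m+4,1)$ attached to $y_{R+2m+4}$. Thus $|B|\ge m$.

An edge changes at most one coordinate, and by at most one unit. This gives two observations.

1. The distance from $a_i$ to $z_i$ or $z_i'$ is at least $i+R+(m+3-i)=k+1$.
2. If $e=(i,j)$ and $b\in B$, every chain of length at most $k$ from $v_e$ to $b$ contains $a_i$ or $a_j$. Indeed, it needs $m+2$ edges to descend, $R-1$ edges to change $\theta$, and one edge to reach $b$. These add up to $k$, so every edge but the last must decrease $\theta$ or $h$. The chain therefore descends a column and follows its beam to $a_i$ or $a_j$.

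**Lemma 1.** *A maximum $k$-club of this graph has $n-m-\tau$ vertices.*

**Proof.** Let $S$ be a $k$-club and let $X=\{i:a_i\in S\}$. By observation 1, $S$ omits at least $m+|X|$ of the vertices $a_i,z_i,z_i'$. If $S$ misses $B$, it omits $m\ge\tau$ further vertices. Otherwise, by observation 2, it omits $v_e$ for every edge $e$ not covered by $X$, and there are at least $\tau-|X|$ such edges. Hence $|S|\le n-m-\tau$.

Conversely, let $X$ be a minimum vertex cover. Form $S$ by deleting $z_i,z_i'$ for $i\in X$ and $a_i$ for $i\notin X$. Then $|S|=n-m-\tau$, and we check that $S$ is a $k$-club.

Call $v=(\theta,h)\in S$ *near* if $0\le\theta\le2m+4$. Such a vertex reaches $y_{2m+4}$ within $S$ in $h+2m+4-\theta$ steps. It reaches $y_0$ in at most $h+\theta+1$ steps, using the mast at $2i+1$ if it lies on the beam or column of $i$. A vertex $v_e$ reaches $y_0$ in $h+\theta$ steps, through some $a_i$ with $i\in X$. Two near vertices are thus within distance $6m+12\le k$.

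Two vertices that are not near are within distance $R+m+2=k$ if one of them is on the cycle, and within distance $4m+8$ otherwise.

Finally, let $v=(\theta,h)$ be near and let $s=(R+\varphi,g)\in S$ not be near, with $|\varphi|<R$. Then

$$d_S(v,s)\le h+g+R+\varphi-\theta,\tag{1}$$

$$d_S(v,s)\le h+g+R+\theta-\varphi+1,\tag{2}$$

and the final 1 in (2) can be dropped if $v=v_e$. There are three cases.

*The vertex $s$ is on the cycle.* Adding (1) and (2) gives $d_S(v,s)\le h+R\le k$.

*The vertex $s$ is in $B$.* The right-hand side of (2) is $k+h+\theta-(3m+4)$. We have $h+\theta\le3m+4$ except for the vertices $v_e$, for which $h+\theta=3m+5$ and the 1 is dropped.

*The vertex $s$ has $\varphi=2j$ and $g>0$.* Here $g+R\le k-j+\eta$, where $\eta=1$ if $s\in\{z_j,z_j'\}$ and $\eta=0$ otherwise. If $\theta<2j$, then $h\le j-1$ and (2) is at most $k$. If $\theta\ge2j$, then (1) is at most $k+\eta+j-(\theta-h)$. Now $\theta-h\ge j+1$ unless $v=a_j$. In that case $\theta-h=j$ and $j\in X$, so $\eta=0$. □

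For small $k$ we use the reduction of [5], but we let many pairs of vertices share each chain. The logarithmic covering below is a standard device (see Alon [3]).

**Lemma 2.** *There is a constant $C$ with the following property. If $F$ has maximum degree at most 3, $m\ge2$ and $n\ge m+Ck\log m$, one can construct in polynomial time a connected graph on $n$ vertices whose maximum $k$-club has $n-\tau$ vertices.*

**Proof.** Colour $F$ with ten colours so that vertices within distance two get different colours. The edges between two colour classes form a matching. For each ordered pair of distinct classes, number in binary the components of the subgraph they induce. For each bit position, form a pair $(I',I'')$. Here $I'$ consists of the vertices of the first class whose bit is 0, and $I''$ of those of the second class whose bit is 1. Also form a pair $(I',\emptyset)$ for each class $I'$. We obtain $O(\log m)$ stable sets $I'\cup I''$, and any two nonadjacent vertices lie together in one of them.

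Keep the vertices of $F$ and discard its edges. For each pair $(I',I'')$, create a chain of $k-1$ artificial vertices. Join its first vertex to all of $I'$ and its last to all of $I''$. If $k$ is even, make the middle vertices of the chains pairwise adjacent. If $k$ is odd, join the two middle vertices of every chain to one further artificial vertex. Bring the total to $n$ with adjacent copies of one artificial vertex.

Using only artificial intermediate vertices, an artificial vertex is within distance $k$ of every vertex, and two vertices nonadjacent in $F$ are within distance $k$ of each other.

Any chain between vertices of different colours contains a segment that links two different colours through artificial vertices. Such a segment has length at least $k$, with equality only if it goes from $I'$ to $I''$ for a single pair. Vertices adjacent in $F$ are therefore at distance greater than $k$. So a maximum $k$-club consists of all artificial vertices and a maximum stable set of $F$. □

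Vertex cover is NP-hard on cubic graphs, and it cannot be approximated there within some factor greater than 1 unless P = NP [2]. Under the exponential time hypothesis (ETH), there is a $\gamma>0$ such that it cannot be solved in time $O(2^{\gamma m})$ on graphs of maximum degree 3 [9,10].

**Proposition 1.** *Let $k(n)\ge2$ be computable in time polynomial in $n$, and restrict the MkCP to instances with $k=k(n)$.*

*(i) If $k(n)\le n/2-n^{\varepsilon}$ for some $\varepsilon>0$ and all large $n$, the problem is NP-hard.*

*(ii) If $(n-2k(n))/\log^2n\to\infty$, it has no polynomial algorithm under ETH.*

*(iii) If $k(n)=o(n/\log n)$, it has no $2^{o(n)}$ time algorithm under ETH.*

*(iv) If $k(n)=\lfloor\alpha n\rfloor$ for large $n$, with $0<\alpha<1/2$, it has no polynomial time approximation scheme unless P = NP.*

**Proof.** Let $F$ have maximum degree at most 3, with $m$ large. For (i), take $n=m^{\lceil3/\varepsilon\rceil}$. For (ii), take $n=\lceil2^{\delta m}\rceil$ with $\delta>0$ fixed and arbitrarily small. In both cases $n-2k(n)\ge4m^2+6m$. Apply Lemma 1 if $k(n)\ge6m+12$, and Lemma 2 otherwise. This proves (i). In case (ii), a polynomial algorithm would compute $\tau$ in time $2^{O(\delta m)}$, contradicting ETH. For (iii), apply Lemma 2 with $n=2m$.

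For (iv), let $F$ be cubic, $n=m^3$ and $W=\lfloor(1-2\alpha)n/(6m)\rfloor$. Carry out the first construction with $|B|=m$. Replace each of the $11m/2$ vertices $a_i,z_i,z_i',v_e$ and $b\in B$ by $W$ pairwise adjacent copies. For large $m$ this uses at most $n$ vertices, and we reach $n$ by adding leaves to $B$.

A maximum $k$-club contains all or none of the copies of a vertex, as noted in [8]. The proof of Lemma 1 then shows that the optimum is $n-W(m+\tau)$. A relative error $\eta$ on the optimum yields $\tau$ within $\eta n/W=O(\eta m)$. Since $\tau\ge m/2$, an approximation scheme would contradict [2]. □

## 3. Algorithm

The algorithm maintains a set $U$ for which $G[U]$ is connected, starting with $U=V$. A pair $\{u,v\}\subseteq U$ is *critical* if $d_U(u,v)$ equals the diameter of $G[U]$ and exceeds $k$. Every $k$-club contained in $U$ omits $u$ or $v$. Deleting either vertex leaves the graph connected, since each is at maximum distance from the other.

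The first phase is the two-way branching of [12]. While $|U|>2k+1$, record $U$ if it is a $k$-club. Otherwise choose a critical pair and branch on which member to delete. This produces at most $2^{\max\{0,n-2k-1\}}$ subproblems.

The second phase treats a subproblem with $|U|\le2k+1$. A *separator* of a critical pair $\{u,v\}$ is a vertex, other than $u$ and $v$, that lies on every chain from $u$ to $v$ in $G[U]$. Suppose there are $c$ separators. Menger's theorem, applied block by block, gives two elementary chains from $u$ to $v$ that share only their ends and the separators. Together they contain at least

$$2k+2-c\tag{3}$$

vertices. In particular $c\ge1$. The pair is called *long* if $c\ge k/2$.

Let $x$ be the $\lceil c/2\rceil$th separator along a shortest chain from $u$ to $v$. Of the two components of $G[U\setminus\{x\}]$ that contain $u$ and $v$, let $A$ be the smaller. Then $|A|\le k$. The part $T$ of the shortest chain that lies in $A$ starts at $u$ or $v$ and has at least $c/2$ vertices.

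A *rule* is a triple $(A,x,\lambda)$ with $\lambda\in\{0,\dots,k\}$. The number $\lambda$ is a guess of how far the solution extends into $A$. The rule *applies* to any pair having exactly one member in $A$. It is kept for the rest of the branch, and the second phase starts with no rules.

*Step 1.* If $U$ is a $k$-club, record it and end the branch. Otherwise choose a critical pair.

*Step 2.* If no rule applies to this pair, or if it is the first long pair on the branch, compute $A$ and $x$ for it. Create $k+1$ branches, adding the rule $(A,x,\lambda)$ with a different $\lambda$ in each.

*Step 3.* Take a rule $(A,x,\lambda)$ that applies, and name the pair so that $u\in A$ and $v\notin A$. Delete $u$ if $d_U(u,x)>\lambda$, and delete $v$ otherwise. Return to Step 1.

In Step 3 the vertex $x$ is still in $U$, because $G[U]$ is connected and every chain leaving $A$ passes through $x$.

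**Lemma 3.** *Every inclusionwise maximal $k$-club $S$ is recorded.*

**Proof.** We may assume that $S\ne V$. Then $|S|\ge k+1$, since otherwise any neighbour of $S$ could be added. Some branch of the first phase preserves $S\subseteq U$, and we show that some branch of the second phase does too.

When a rule is created, choose $\lambda=0$ if $S$ misses $A$. Otherwise $x\in S$, because $S$ is connected and larger than $A$. In that case choose $\lambda=\max\{d_S(s,x):s\in S\cap A\}$.

Consider Step 3. If $d_U(u,x)>\lambda$, then $u\notin S$. If $d_U(u,x)\le\lambda$, then $\lambda\ge1$ and the maximum is attained by some $s\in S\cap A$. If $v$ were in $S$, we would have

$$d_S(s,v)=\lambda+d_S(x,v)\ge d_U(u,x)+d_U(x,v)>k.$$

Thus no vertex of $S$ is deleted. The branch ends with a $k$-club containing $S$, which must equal $S$. □

## 4. Size of the search tree

We show that the number of rules on a branch is bounded by an absolute constant. Fix a branch, and let $U_0$ be the set with which its second phase starts. Number the rules $1,2,\dots$, and let $A_q,x_q,T_q,c_q$ be the values of $A,x,T,c$ for rule $q$. Put $\sigma_q=|A_1\cup\dots\cup A_q|$.

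**Lemma 4.** *Suppose rule $q$ is created for a pair to which no earlier rule applies. Then $T_q$ is disjoint from $A_1,\dots,A_{q-1}$, and $c_q>\sigma_{q-1}$. Consequently $\sigma_q\ge\frac32\sigma_{q-1}$.*

**Proof.** Let $p<q$. The pair is not contained in $A_p$, since a shortest chain between its members would then stay in $A_p\cup\{x_p\}$ and have length at most $k$. So both members lie outside $A_p$, and every elementary chain between them avoids $A_p$.

By (3), $2k+2-c_q\le|U_0|-\sigma_{q-1}$, which gives $c_q>\sigma_{q-1}$. Finally, $\sigma_q\ge\sigma_{q-1}+|T_q|\ge\sigma_{q-1}+c_q/2$. □

Lemma 4 alone allows a logarithmic number of rules. The next lemma shows that, apart from four rules, the values $c_q$ jump directly from the order of $c_1$ to the order of $k$.

**Lemma 5.** *There is an absolute constant $C'$ such that at most four of the rules created before the first long pair have $c_q>C'c_1$.*

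**Proof.** Write $c=c_1$. Let $K$ be a sufficiently large absolute integer. The constants hidden in $O(\cdot)$ below do not depend on $K$. If $k\le K^2c$, the rules in question have $c_q<K^2c$, so we assume $k>K^2c$.

Let $\{u_0,v_0\}$ be the first critical pair, and let $D=d_{U_0}(u_0,v_0)$. The *level* of $y\in U_0$ is $f(y)=d_{U_0}(u_0,y)\in\{0,\dots,D\}$. Let $P$ and $Q$ be the two chains used in (3). Let $e$ be the number of vertices outside $P\cup Q$, plus the amounts by which the lengths of $P$ and $Q$ exceed $D$. Then $2D-c+e=|U_0|\le2k+1$, whence $e<c$ and $D\le k+c$.

Call level $j$ *clean* if it consists of exactly two vertices, $p_j\in P\setminus Q$ and $q_j\in Q\setminus P$. Both chains meet every level, so the following hold.

(a) Any $t$ levels contain at most $2t+c$ vertices.

(b) Every vertex is within distance $c$ of $P\cup Q$. The subchain of $P$ or $Q$ between $y$ and $y'$ has length at most $|f(y)-f(y')|+c$.

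(c) At most $2c$ of the levels $1,\dots,D-1$ are not clean. Each of $P$ and $Q$ crosses a clean level exactly once.

These facts are unchanged when $f$ is replaced by $D-f$. Choose clean levels $\alpha\in[Kc,Kc+2c]$ and $\beta\in[D-Kc-2c,D-Kc]$, and let $M$ be the union of the levels from $\alpha$ to $\beta$.

*Case 1: no chain of $G[M]$, even of length zero, joins $P$ to $Q$.*

Call a vertex *plain* if its level and the two adjacent levels are clean and lie in $[\alpha,\beta]$. By (a) and (c), all but $O(Kc)$ vertices of $U_0$ are plain.

A plain vertex $p_j$ has only the neighbours $p_{j-1}$ and $p_{j+1}$. A cycle through $p_j$ must therefore also contain $q_j$. Its upper part and its lower part each join $P$ to $Q$, so each leaves $M$. The cycle thus meets every level of $M$ twice and contains every plain vertex. The same holds for a cycle through a plain vertex $q_j$.

Consider a critical pair in a current set $U$. If no cycle of $G[U]$ contains a plain vertex, then every plain interior vertex of a shortest chain between the pair is a separator. There are at least $k-O(Kc)\ge k/2$ of them, so the pair is long. Otherwise some cycle of $G[U]$ contains all plain vertices. A cycle contains at most two separators of a pair, so the pair has $O(Kc)$ separators. This settles Case 1.

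*Case 2: some chain of $G[M]$ joins $P$ to $Q$.*

Call a shortest such chain the *rung*. Its length is at most $c$. Let $g$ be its end on $P$, and put $r=f(g)$ and $\rho(y)=d_{U_0}(g,y)$. Then $Kc\le r\le D-Kc$, and (b) gives

$$|f(y)-r|\le\rho(y)\le|f(y)-r|+5c.\tag{4}$$

Call $y$ *low* if $f(y)\le r$ and *high* if $f(y)\ge r$.

**Claim.** *Every critical pair chosen before the first long pair consists of a low vertex with $\rho\ge r-39c$ and a high vertex with $\rho\ge D-r-39c$.*

By (4), such vertices have level at most $44c$ and at least $D-44c$, respectively. We prove the Claim by induction along the branch. Let $U$ be the current set and $\{u,v\}$ the current pair, which is not long. By induction, $U$ contains all levels strictly between $44c$ and $D-44c$. Let $J$ be the set of clean levels in this range.

*We first show that $u$ and $v$ are not both low.* Suppose they are. Let $i$ and $j$ be the least elements of $J$ with $i\ge f(u)$ and $j\ge f(v)$.

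Follow an elementary chain in $U$ from $u$ until it first meets a level of $J$. If that level is below $i$, continue along $P$ or $Q$. By (a)–(c), this joins $u$ to $p_i$ or $q_i$ in $O(c)$ steps without going above level $i$. Do the same for $v$.

If both vertices are joined to $P$, or both to $Q$, then $d_U(u,v)\le r+O(c)$. This is impossible, because $r\le k+c-Kc$. We may thus assume that $u$ is joined to $p_i$ and $v$ to $q_j$.

Let $s$ be the least element of $J$ for which $p_s$ and $q_s$ are linked in $U$ without going above level $s$. The rung shows that $s\le r+O(c)$. By minimality, an elementary such link does not go below the preceding element of $J$, if there is one. So its length is $O(c)$ by (a). Using this link or the rung, we get

$$d_U(u,v)\le|i-s|+|j-s|+O(c),\qquad d_U(u,v)\le2r-i-j+O(c).$$

If $i,j\ge s$, the average of these bounds is at most $r+O(c)$. If exactly one of $i,j$ is less than $s$, the first bound is at most $r+O(c)$. Both cases are again impossible. Hence $i,j<s$ and $(s-i)+(s-j)\ge k-O(c)$.

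Take $l\in J$ with $i<l<s$. Consider the vertices reachable from $p_l$ in $U$ without going above level $l$. They include $u$ but not $q_l$. They do not include $v$, which is linked to $q_l$ in this way if $j\le l$ and lies above level $l$ if $j>l$. So $p_l$ is a separator of the pair. Likewise, $q_l$ is a separator for each $l\in J$ with $j<l<s$. By (c), the pair has at least $k-O(c)\ge k/2$ separators, a contradiction.

By symmetry, $u$ and $v$ are not both high. We may therefore take $u$ low and $v$ high.

*We next control the distances from $g$.* All deleted vertices have $\rho>5c$. On a shortest chain from $g$ to a low vertex, any vertex above level $r$ precedes a vertex of level $r$, and so has $\rho\le5c$. This gives the following fact, for $U'=U$ or any earlier set.

(d) If $y\in U'$ is low and no low vertex of $U_0\setminus U'$ has a smaller value of $\rho$, then $d_{U'}(g,y)=\rho(y)$.

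In particular, all vertices of level $r$ stay within distance $5c$ of $g$. We now show that

$$d_U(g,y)\le r+38c\quad\text{for every low }y\in U.\tag{5}$$

If no low vertex has been deleted, this follows from (d) and (4). Otherwise let $w$ be a deleted low vertex with the least $\rho$. It was deleted from some set $U'$ as a member of a critical pair $\{w,z\}$ with $z$ high. A chain from a low vertex $y\in U$ to $z$ meets level $r$, and $d_{U'}(w,z)$ is the diameter of $G[U']$. Therefore

$$\rho(y)+d_{U'}(g,z)-10c\le d_{U'}(y,z)\le d_{U'}(w,z)\le\rho(w)+d_{U'}(g,z).$$

Thus $\rho(y)\le\rho(w)+10c$.

Let $Y$ be the set of low vertices of $U$ with $\rho\ge\rho(w)$. By (4), $Y$ occupies at most $15c+1$ levels, all below $r$. By (a), $|Y|\le33c$. An elementary chain in $U$ from a vertex of $Y$ to $g$ therefore reaches a low vertex outside $Y$ within $33c$ steps. By (d), each low vertex of $U\setminus Y$ is within distance $\rho(w)\le r+5c$ of $g$. This proves (5).

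Symmetrically, $d_U(g,v)\le D-r+38c$. Since $d_U(u,v)>k\ge D-c$, we obtain $d_U(g,u)>r-39c$. If $\rho(u)$ were less than $r-39c$, then (d) and the induction hypothesis would give $d_U(g,u)=\rho(u)$, a contradiction. So $\rho(u)\ge r-39c$. The same argument gives $\rho(v)\ge D-r-39c$, and the Claim is proved.

To finish Case 2, consider the rules created before the first long pair. Their chains $T_q$ are pairwise disjoint by Lemma 4. By the Claim, each starts below level $\min J$ or above level $\max J$. By (a) and (c), each of these two regions has at most $95c$ vertices. If $c_q>200c$, then $T_q$ has more than $100c$ vertices, so it contains one of the four vertices of levels $\min J$ and $\max J$. This can happen at most four times. □

**Proposition 2.** *A list of $k$-clubs that includes all inclusionwise maximal ones can be computed in time $2^{\max\{0,n-2k\}}n^{O(1)}$, where the degree of the polynomial does not depend on $k$. In particular, the MkCP is solvable in polynomial time for $k\ge n/2-O(\log n)$.*

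**Proof.** By Lemma 4, a rule $q\ge2$ created before the first long pair satisfies

$$c_q>\sigma_{q-1}\ge(3/2)^{q-2}c_1/2.$$

By Lemma 5, the number of such rules is bounded by a constant. Once the rule for the first long pair has been created, we have $\sigma_q\ge k/4$. Each later rule multiplies $\sigma_q$ by at least $3/2$, and $\sigma_q\le2k+1$, so at most five more rules are created.

Each subproblem of the second phase therefore has $(k+1)^{O(1)}$ branches, and each branch takes polynomial time. Lemma 3 completes the proof. □

The length of such a list must in general be exponential in $n-2k$. For $k\ge3$ and $1\le t\le k-1$, take a cycle of length $2k-2$ and attach a leaf to each vertex of $t$ antipodal pairs. Then $n=2k-2+2t$. The cycle together with one leaf from each pair is a maximal $k$-club, and there are $2^t$ such choices.

## 5. Tightness of the upper bound

For somewhat larger $k$, the stable set bound gives the optimal value.

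**Lemma 6.** *Let $G[U]$ be connected, with $|U|\le\lfloor3k/2\rfloor+2$, and let $\{w,z\}$ be a critical pair. If $u,v\ne w$ and $d_U(u,v)\le k$, then $d_{U\setminus\{w\}}(u,v)\le k$.*

**Proof.** Suppose not, so that every shortest chain from $u$ to $v$ passes through $w$. Define levels by $f(y)=d_U(z,y)$, and let $D=f(w)\ge k+1$. Let $j$ be the highest level below $D$ that consists of a single vertex $x$. Every vertex $y\ne w$ with $f(y)\ge j$ has a chain of length $f(y)-j$ to $x$ that avoids $w$.

If $f(u)\le j$, a shortest chain from $u$ to $v$ meets $x$ before $w$ and ends above level $j$. Its part from $x$ to $v$ can then be rerouted to avoid $w$ with no increase in length, a contradiction. So $f(u)>j$, and similarly $f(v)>j$. Joining $u$ and $v$ through $x$ now shows that $f(u)+f(v)-2j\ge k+1$.

Let $\nu$ be the number of the vertices $u,v$ that have level $D$. Then $2(D-j)\ge k+3-\nu$. Counting vertices level by level,

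$$|U|\ge(j+1)+2(D-1-j)+(1+\nu)=D+(D-j)+\nu\ge(3k+5)/2,$$

which is a contradiction. □

**Proposition 3.** *If $n\le\lfloor3k/2\rfloor+2$, every maximal $k$-clique is a $k$-club, so the stable set bound is tight. For each $k\ge2$, the first statement can fail when $n=\lfloor3k/2\rfloor+3$, and the second when $n=\lfloor3k/2\rfloor+4$.*

**Proof.** Let $S$ be a maximal $k$-clique. Starting from $U=V$, repeatedly delete a member of a critical pair that lies outside $S$. By Lemma 6, the vertices of $S$ remain within distance $k$ of each other in $G[U]$, so such a member always exists. We end with a $k$-club containing $S$. Since a $k$-club is a $k$-clique, it equals $S$.

For the examples, take a cycle of length $k+3$ and a vertex $w$ on it. Add a chain of $\lfloor k/2\rfloor$ new vertices. Join its first vertex to the one or two cycle vertices farthest from $w$, and call its last vertex $z$. The only pair at distance greater than $k$ is $\{w,z\}$. Hence $V\setminus\{w\}$ is a maximal $k$-clique. It is not a $k$-club, because the two neighbours of $w$ are at distance $k+1$ in it.

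Now add an adjacent copy of $z$. Then $V\setminus\{w\}$ is the unique maximum $k$-clique, and it is still not a $k$-club. □

## 6. Conclusion

The MkCP remains NP-hard for $k$ as large as $n/2-n^{\varepsilon}$, and it is polynomial from $n/2-O(\log n)$ onward. From about $2n/3$ onward, its optimal value coincides with the stable set bound. The polynomial algorithm is of theoretical interest only, since we have made no attempt to reduce its degree and have not implemented it.

Two questions remain open. Under ETH, our results do not cover values of $n-2k$ between the orders $\log n$ and $\log^2n$. We also do not know the corresponding threshold for computing the stable set bound itself.
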